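# Bystanders: The Revenue Cost of Enlarging the Audience of a Fair Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair advertising auctions, such as those learned by ProportionNet, must show similar users similar mixtures of ads. We ask what happens to their revenue when more users are added. An unconstrained seller can ignore the newcomers. A fair seller cannot, even if no advertiser values them. We prove that with $n$ additive bidders and one fairness metric, adding such users can divide the optimal strategyproof revenue by $\Theta(n^{1/3})$, and no more. The upper bound holds at every bid profile and beats the $\Theta(\sqrt n)$ barrier for Lipschitz extension. In expectation, it also covers newcomers whose values are nonzero but independent of the old ones. The lower bound uses known $0/1$ values and a truncated Hamming distance on binary user features.

## 1 Introduction

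Most online advertising is sold at auction, and the items in these auctions are people. This has prompted a line of work on auctions that are fair to the items [9, 13]. Kuo et al. [15] bring revenue into the picture. Their ProportionNet searches for a strategyproof auction of high revenue subject to *total variation fairness*: the ad distributions of two users may differ by at most the distance between those users.

That constraint compares the users on the auction's list of items, and somebody has to write the list. Ordinarily a longer list cannot hurt the seller, since an unwanted item can stay unsold. Under fairness, showing a user nothing is itself a treatment, and it must resemble the treatment of similar users. One newcomer may resemble several old users in ways that no single ad distribution can reconcile. The seller must then change what the old users see. **How much revenue can a fair seller lose by gaining users?**

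A natural approach is to extend the old allocation to the newcomers and scale it down until it is fair. This costs a factor of order $\sqrt n$ in the worst case. We show that the seller can do polynomially better by replacing the auction, and that a polynomial loss is nevertheless unavoidable.

**Our contributions.**

- We turn any fair, strategyproof auction into one for a larger audience, losing a factor $O(n^{1/3})$ in revenue. If the newcomers are worthless, the transformation needs no prior and the guarantee holds profile by profile.
- We give an instance in which every individually rational mechanism loses a factor $\Omega(n^{1/3})$.
- For $c$ advertiser categories with separate metrics, we show that the loss is $\Theta(c+n^{1/3})$. The exception is a narrow range of $c$ around $n^{1/3}$, where our bounds differ by $O((\log n)^{1/3})$.

## 2 Background

### 2.1 Auction Model

There are $n$ bidders and a finite set $U$ of users. Bidder $i$ has additive values $v_i\in\mathbb R_{\ge0}^U$. Let $\Delta=\{a\in\mathbb R^n_{\ge 0}:\|a\|_1\le1\}$. An **allocation** is a map $z:U\to\Delta$. Its $i$th **row** $z_i\in[0,1]^U$ gives bidder $i$ the value $v_i\cdot z_i$, and her utility is this value minus her payment.

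An **auction** $\mathcal A$ maps each bid profile to an allocation and nonnegative payments. Throughout, auctions are required to be **strategyproof** (truthful bidding is a dominant strategy) and **individually rational** (truthful utility is nonnegative). We write $R_{\mathcal A}(v)$ for the total payment at profile $v$.

### 2.2 Fairness

The bidders are partitioned into categories $C_1,\dots,C_c$, each with a pseudometric $d^k:U\times U\to[0,1]$. Following [13, 15], an allocation is **fair** if

$$\sum_{i\in C_k}|z_i(u)-z_i(u')|\le d^k(u,u')\qquad\text{for all }k\text{ and all }u,u'\in U.$$

The fair allocations form a polytope $K(U)$. It contains the constant maps, and it is closed under multiplying any row by a number in $[0,1]$. An auction is fair if its allocation always lies in $K(U)$. Averaging the allocations and payments of fair auctions gives a fair auction, so we may randomize freely.

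The training penalty of [15] counts only the positive parts of the differences above. Halving an allocation that meets that weaker condition makes it fair, so our asymptotic results apply to both versions.

### 2.3 Enlarging the Audience

Let $M\subseteq U$ be the old users, with $m=|M|$. Write $v_i=(x_i,y_i)$ for the values on $M$ and on $U\setminus M$. Given a prior, which may be correlated across bidders, let $\mathrm{Rev}(M)$ and $\mathrm{Rev}(U)$ be the suprema of expected revenue over fair auctions on $M$ and on $U$.

A **bystander** is a user whom every bidder is known to value at zero, so that no bids are taken on that user. The **price of bystanders** $\rho(n,c)$ is the supremum of $\mathrm{Rev}(M)/\mathrm{Rev}(U)$ over instances with $n$ bidders and at most $c$ categories in which $U\setminus M$ consists of bystanders.

### 2.4 Lipschitz Extension

With one category, a fair allocation is a 1-Lipschitz map into $\ell_1^n$. Extending such a map to a larger domain multiplies its Lipschitz constant by $\Theta(\sqrt n)$ in the worst case. The lower bound combines Grünbaum's projection constant [12] with the linearization argument of Johnson and Lindenstrauss [14]; see Makarychev and Makarychev [17].

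In terms of $m$, Lee and Naor [16] give extensions with loss $O(\log m/\log\log m)$. Naor [19] recently improved this to $O(\sqrt{\log m})$ for domains in $\ell_1$. For audiences of unrestricted size, these results give only $\rho(n,1)=O(\sqrt n)$. They give no lower bound on revenue loss, because the seller need not keep the old allocation.

The analogous extension problem for differential privacy was solved by Borgs et al. [2], who show that doubling the privacy parameter always suffices.

### 2.5 Our Work

Individual fairness is due to Dwork et al. [8], and Dwork and Ilvento [9] showed that it can fail under composition. Work on fair ad auctions [4, 13, 15] compares fair outcomes with unconstrained ones. We compare two fair optima, on nested audiences. To our knowledge, this comparison has not been studied.

## 3 Methodology

We first preserve the bidders' values and then recover payments from them. Proofs are in the appendix.

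### 3.1 Dominating an Allocation

The cost of extension depends on how many advertisers each user sees.

**Lemma 1.** *Let $d$ be a pseudometric on $U$, and let $f:M\to\Delta$ be 1-Lipschitz into $\ell_1^n$. If every $f(j)$ has at most $\kappa\ge1$ nonzero coordinates, then $f$ has a $12\sqrt\kappa$-Lipschitz extension $U\to\Delta$.*

A user can have only a few large coordinates. The small ones can be covered by a constant allocation, which uses supply but creates no unfairness. Balancing these two costs gives the exponent $1/3$.

**Lemma 2.** *If $z\in K(M)$ has at most $s\ge 1$ nonzero rows, then some $z'\in K(U)$ satisfies $z'\ge z/(c+12s^{1/3})$ entrywise on $M$.*

Applying Lemma 2 to each outcome of an auction need not preserve strategyproofness, since different bids receive different windfalls. We therefore use it only to certify that valuable allocations exist.

### 3.2 Collecting Entry Fees

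The next auction converts such a certificate into revenue. It builds on the partial allocation mechanism of Cole, Gkatzelis and Goel [6], which runs VCG on logarithms of values and charges bidders by shrinking their allocations (see also [7]). We let it choose which bidders to serve and add a random monetary fee.

> **Algorithm 1: Entry-fee auction for a set $N'$ of bidders and a target $r>0$**
>
> 1. Draw a fee $t\ge r/e$ with density $r/(et^2)$.
> 2. Choose $S\subseteq N'$ and $z\in K(U)$ to maximize the score $\sum_{i\in S}\ln(b_i\cdot z_i/t)$, where $b_i$ is the bid of $i$.
> 3. For $i\in N'$, let $L_{-i}$ be the best score among pairs that exclude $i$. For $i\in S$, put $\pi_i=L_{-i}-\sum_{l\in S\setminus\{i\}}\ln(b_l\cdot z_l/t)$.
> 4. Give each $i\in S$ the row $e^{-\pi_i}z_i$ and charge her $t$. The other bidders receive and pay nothing.

**Lemma 3.** *Algorithm 1 is a fair auction. If some fair allocation gives $s$ bidders of $N'$ value at least $r$ each, its expected revenue is at least $sr/e$.*

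We choose $r$ by random sampling, in the manner of Goldberg et al. [11]. Let $w_s(v)$ be the maximum, over $z\in K(U)$, of the $s$th largest of the values $v_i\cdot z_i$. Put

$$F(v)=\max_{64\le s\le n}s\,w_s(v),$$

with $F=0$ if $n<64$.

**Lemma 4.** *There is a fair auction on $U$ whose revenue $R_1$ is at least $F/87$ at every profile.*

### 3.3 The Largest Payments

The benchmark $F$ misses the few largest payments. We recover them by serving only the highest bidder, as in Ronen's lookahead auction [20]. A proportional discount, a device attributed to Nisan (see [3]), limits the effect of her values for the newcomers.

Let $R_2$ be the revenue of the second-price auction for all of $U$ as one bundle. This auction is fair. Put $Y=\max_i\|y_i\|_1$.

**Lemma 5.** *For every fair auction on $M$ with payments $p_i(x)$, there is a fair auction on $U$ whose revenue $R_3$ satisfies*
$$\max_i p_i(x)\le 2R_2+4R_3+2Y$$
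*at every profile.*

### 3.4 Revenue Bound

**Theorem 1.** *Let $\Gamma=87(c\ln n+36n^{1/3})+378$. For every fair auction $\mathcal A$ on $M$, there is a fair auction $\mathcal A'$ on $U$ such that*

$$R_{\mathcal A}(x)\le\Gamma\,R_{\mathcal A'}(x,y)+126\,Y$$

*at every profile. If $y$ is independent of $x$, then $\mathrm{Rev}(M)\le(2\Gamma+504)\,\mathrm{Rev}(U)$.*

## 4 Hard Settings

In the three settings below, all values are known. The optimal revenue then equals the optimal fair welfare. Individual rationality gives one inequality. For the other, offer each bidder her row of an optimal allocation at a price equal to its value. Refusals only delete rows, so fairness is preserved.

### 4.1 One Bystander

**A.** There are three bidders in one category and three old users at mutual distance $1$. Bidder $i$ values user $j$ at $1$ if $i\ne j$, and at $0$ otherwise. One bystander lies at distance $1/2$ from each old user.

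Splitting each old user equally between the two interested bidders is fair, so $\mathrm{Rev}(M)=3$. Now let $a\in\Delta$ be the bystander's allocation, and put $W_j=\sum_{i\ne j}z_i(j)$. Since $z_j(j)\le1-W_j$, fairness gives

$$\tfrac12\ge\Big(W_j-\sum_{i\ne j}a_i\Big)+\big(a_j-z_j(j)\big)\ge 2W_j-1-\|a\|_1+2a_j .$$

Summing over $j$ shows that $\mathrm{Rev}(U)\le 11/4$.

**B.** There are $c$ categories, old users $1,\dots,c$, and a bystander $0$. One bidder in category $k$ values user $k$ at $1$, and all other values are zero. The distance $d^k$ is $1$ between $\{0,k\}$ and its complement, and $0$ within each part.

Here $\mathrm{Rev}(M)=c$. On $U$, the bidder who wants user $k$ must receive the same share of the bystander as of user $k$. These shares sum to at most $1$, so $\mathrm{Rev}(U)=1$.

### 4.2 Scaling Up

Let $q\ge2$ and $n=q^3$. Index the bidders by pairs $(h,a)\in[q^2]\times[q]$, and call $h$ the bidder's team. All bidders belong to one category.

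Let $H\in\{\pm1\}^{D\times n}$ be a matrix whose uniformly random row has four-wise independent uniform entries. The list of all $2^n$ sign vectors works, and $D=O(n^2)$ is possible [1]. For $\alpha\in[q]^{q^2}$ and $t\in[0,q^2]^{q^2}$, put

$$\xi(\alpha,t)=\sum_h t_h\,e_{(h,\alpha_h)}\in\mathbb R^n .$$

**C.** The audience is $U=\{-q^4,\dots,q^4\}^D$, with
$$d(u,u')=\min\Big\{1,\frac{\|u-u'\|_1}{nD}\Big\}.$$
The old users are the points $H\xi(\alpha,t)$ with $t\in\{1,\dots,q^2\}^{q^2}$. Such a user is worth $1$ to the bidders $(h,\alpha_h)$ and $0$ to the others. All remaining users are bystanders.

Writing coordinates in unary turns $d$ into a scaled, truncated Hamming distance on $2q^4D$ binary features.

**Theorem 2.** *In Setting C, $\mathrm{Rev}(M)\ge m/5$ and $\mathrm{Rev}(U)\le 3m/q$. Hence the bystanders divide the revenue by at least $n^{1/3}/15$.*

Nearly Euclidean subspaces of $\ell_1$ are a classical obstruction to extending a given map [10, 14, 17]. Theorem 2 must rule out every allocation of high value. The teams make this possible: an allocation beats a constant one only to the extent that it responds to which member of each team is interested.

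### 4.3 The Price of Bystanders

**Theorem 3.** *We have $\rho(n,1)=\Theta(n^{1/3})$. For $n\ge2$ and $1\le c\le n$,*

$$\Omega\big(c+n^{1/3}\big)\le\rho(n,c)\le O\Big(\min\big\{c\log n+n^{1/3},\ c+(n\log n)^{1/3}\big\}\Big).$$

The bounds match unless $n^{1/3}/\log n<c<(n\log n)^{1/3}$. For welfare in place of revenue, Lemma 2 and Settings B and C give $\Theta(c+n^{1/3})$ for every $c$.

## 5 Ethical Impact

Our results are not a reason to exclude users whom advertisers do not value. They show that a platform can profit from doing so, which makes the definition of the audience part of any fairness rule. An audit restricted to monetized users may approve an allocation that has no fair completion to the rest of the population.

The worst case should not be read as a forecast. Setting C has $m=n^{n^{2/3}}$ old users, and the Lee–Naor bound shows that with one category, a large loss from bystanders requires a very large $m$. With several categories, Setting B shows that a single bystander is enough.

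## 6 Conclusions & Future Technical Work

Under total variation fairness with one metric, the worst-case revenue cost of adding bystanders is $\Theta(n^{1/3})$. We have not closed the $(\log n)^{1/3}$ gap when the number of categories is near $n^{1/3}$. We also make no claim of polynomial running time, since Algorithm 1 optimizes over sets of bidders. Finally, when the newcomers' values are correlated with the old ones, our guarantee retains the additive term in Theorem 1.

## References

[1] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[2] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. Preprint, 2018.

[3] S. Chawla, J. Hartline, R. Kleinberg. Algorithmic pricing via virtual valuations. *EC*, 2007.

[4] S. Chawla, M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. arXiv:2003.13966.

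[5] J. Diestel, H. Jarchow, A. Tonge. *Absolutely Summing Operators*. Cambridge, 1995.

[6] R. Cole, V. Gkatzelis, G. Goel. Mechanism design for fair division. *EC*, 2013.

[7] S. Dobzinski, S. Oren, J. Vondrák. Fairness and incentive compatibility via percentage fees. arXiv:2402.14173.

[8] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.

[9] C. Dwork, C. Ilvento. Fairness under composition. arXiv:1806.06122.

[10] T. Figiel, W. Johnson, G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Math.*, 1988.

[11] A. Goldberg, J. Hartline, A. Karlin, M. Saks, A. Wright. Competitive auctions. *Games Econ. Behav.*, 2006.

[12] B. Grünbaum. Projection constants. *Trans. AMS*, 1960.

[13] C. Ilvento, M. Jagadeesan, S. Chawla. Multi-category fairness in sponsored search auctions. arXiv:1906.08732.

[14] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

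[15] K. Kuo, A. Ostuni, E. Horishny, M. Curry, S. Dooley, P. Chiang, T. Goldstein, J. Dickerson. ProportionNet: Balancing fairness and revenue for auction design with deep learning. arXiv:2010.06398.

[16] J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[17] K. Makarychev, Y. Makarychev. Metric extension operators, vertex sparsifiers and Lipschitz extendability. arXiv:1006.4607.

[18] E. McShane. Extension of range of functions. *Bull. AMS*, 1934.

[19] A. Naor. De-Höldering factorization. arXiv:2609.07564.

[20] A. Ronen. On approximating optimal auctions. *EC*, 2001.

## 7 Appendix

### 7.1 Revenue Bound (Theorem 1)

We prove the five lemmas in order and then combine them.

#### Step 1. Extending sparse maps (Lemma 1)

We first extend into $\ell_2^n$, using the classical factorization of the inclusion $\ell_1\to\ell_2$ through random signs (see [5]). For $\sigma\in\{\pm1\}^n$, the function $j\mapsto\langle\sigma,f(j)\rangle$ is 1-Lipschitz. So is its McShane extension [18],

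$$\Phi_\sigma(u)=\min_{j\in M}\big(\langle\sigma,f(j)\rangle+d(u,j)\big).$$

For uniform $\sigma$, let $\psi(u)$ be the coordinatewise positive part of $\mathbb E[\sigma\,\Phi_\sigma(u)]$. Then $\psi=f$ on $M$. The coordinates of $\sigma$ are orthonormal, so Bessel's inequality gives

$$\|\psi(u)-\psi(u')\|_2\le\big(\mathbb E|\Phi_\sigma(u)-\Phi_\sigma(u')|^2\big)^{1/2}\le d(u,u').$$

Next we restore sparsity. We may take $\kappa$ to be an integer. For $a\in\mathbb R_{\ge0}^n$, let $a_1^*\ge a_2^*\ge\cdots$ be its sorted coordinates, padded with zeros. Put

$$\tau(a)=\frac1\kappa\sum_{l=\kappa+1}^{2\kappa}a_l^*,\qquad P(a)_i=(a_i-\tau(a))_+ .$$

The map $P$ fixes vectors with at most $\kappa$ nonzero coordinates. Since $\tau(a)\ge a^*_{2\kappa}$, every $P(a)$ has at most $2\kappa$ nonzero coordinates. Sorting does not increase $\ell_2$ distances, so $|\tau(a)-\tau(b)|\le\|a-b\|_2/\sqrt\kappa$. Summing over the at most $4\kappa$ coordinates where $P(a)$ or $P(b)$ is nonzero gives

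$$\|P(a)-P(b)\|_1\le\sqrt{4\kappa}\,\|a-b\|_2+4\kappa\,|\tau(a)-\tau(b)|\le6\sqrt\kappa\,\|a-b\|_2 .$$

Finally, compose $P\circ\psi$ with $a\mapsto a/\max\{1,\|a\|_1\}$. This last map is 2-Lipschitz in $\ell_1$, sends $\mathbb R^n_{\ge0}$ into $\Delta$, and fixes $\Delta$. ∎

#### Step 2. Covering the small coordinates (Lemma 2)

Put $\theta=s^{-2/3}$ and $f_i(j)=(z_i(j)-\theta)_+$. Then $f\in K(M)$, and each $f(j)$ has at most $\lfloor s^{2/3}\rfloor$ nonzero coordinates.

Apply Lemma 1 to each category separately. The resulting extension $\bar f$ has mass at most $c$ at each user. On category $k$, it is $12s^{1/3}$-Lipschitz for $d^k$.

Add the constant $\theta$ to each row of $\bar f$ that is nonzero in $z$. The result is at least $z$ on $M$ and has the same Lipschitz constants. Its mass at each user is at most $c+s\theta=c+s^{1/3}$. Dividing by $c+12s^{1/3}$ gives a point of $K(U)$. ∎

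#### Step 3. The entry-fee auction (Lemma 3)

Fix $t$, and use the convention $\ln0=-\infty$. The best score is

$$L=\max_{z\in K(U)}\sum_{i\in N'}\max\{0,\ln(b_i\cdot z_i/t)\},$$

and it is attained. The pair $(S\setminus\{i\},z)$ competes in the definition of $L_{-i}$, so $\pi_i\ge0$. Thus the algorithm only scales rows down, and its allocation is fair.

*Incentives.* Fix a bidder $i\in N'$ with true values $v_i$, and fix the other bids. Let $L^*$ be the best score when $i$ bids truthfully. Note that $L^*\ge L_{-i}$ and that $L_{-i}$ does not depend on her bid.

Suppose some bid of hers leads to $(S,z)$ with $i\in S$. Let $\Lambda\le L^*$ be the score of this pair computed with $v_i$. Her utility is

$$e^{-\pi_i}\,v_i\cdot z_i-t=t\big(e^{\Lambda-L_{-i}}-1\big)\le t\big(e^{L^*-L_{-i}}-1\big).$$

The right side is nonnegative, so it also bounds her utility when $i\notin S$. Truthful bidding attains this bound: either $i\in S$ and $\Lambda=L^*$, or $i\notin S$ and $L^*=L_{-i}$. Hence the auction is strategyproof and individually rational for every $t$.

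*Revenue.* Fix truthful bids, and write $L(t)$ and $S_t$ for the best score and the chosen set. As a function of $\ln t$, $L$ is a maximum of finitely many affine functions, where the function belonging to $S$ has slope $-|S|$. It vanishes for large $t$. With $t_0=r/e$, the expected revenue is therefore

$$\int_{t_0}^\infty t\,|S_t|\,\frac{t_0}{t^2}\,dt=t_0\int_{t_0}^\infty|S_t|\,\frac{dt}t=t_0\,L(t_0).$$

Each of the $s$ bidders in the hypothesis contributes at least $\ln(r/t_0)=1$ to the score, so $L(t_0)\ge s$. ∎

#### Step 4. Sampling the target (Lemma 4)

Assign each bidder to $N_1$ or $N_2$ by an independent fair coin. Define $w_s^1$ like $w_s$, using only the bidders in $N_1$. Choose $\hat s\in\{32,\dots,|N_1|\}$ to maximize $s\,w_s^1$, and run Algorithm 1 on $N_2$ with $r=w^1_{\hat s}$. If $|N_1|<32$ or $r=0$, sell nothing. Bidders in $N_1$ receive nothing and bidders in $N_2$ cannot affect $r$, so this is a fair auction.

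Fix a profile with $F>0$, and let $s^*\ge64$ attain $F$. Before tossing the coins, fix for each $s$ a set $Q_s$ of $s$ bidders who can simultaneously receive value at least $w_s$. Consider two events:

- $|Q_{s^*}\cap N_1|\ge s^*/2$. By symmetry, this has probability at least $1/2$.
- $|Q_s\cap N_2|\ge s/4$ for all $s\ge32$. By Hoeffding's inequality, this fails with probability at most $\sum_{s\ge32}e^{-s/8}<1/4$.

Both hold with probability at least $1/4$. The first gives $\hat s\,r\ge\lceil s^*/2\rceil w_{s^*}\ge F/2$. Since $w_{\hat s}\ge r$, the second shows that at least $\hat s/4$ bidders of $N_2$ can simultaneously receive value at least $r$. Lemma 3 then yields revenue at least $F/(8e)$. Overall, $R_1\ge F/(32e)\ge F/87$. ∎

#### Step 5. Serving the highest bidder (Lemma 5)

Put $B_i=\|v_i\|_1$ and $T_i=\max_{l\ne i}B_l$. Then $R_2$ is the second largest $B_i$. If $n=1$, take $T_1=R_2=0$.

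Let $i\in C_k$. Call a pair $(\zeta,p)$ *safe* for $i$ if

- $\zeta:M\to[0,1]$ is 1-Lipschitz for $d^k$ and $p\ge0$, and
- no type of bidder $i$ strictly prefers $(\zeta,p)$ to her truthful outcome in the old auction against $x_{-i}$.

The safe pairs form a closed set that depends only on $x_{-i}$. By strategyproofness, this set contains all her possible outcomes in the old auction. Extend $\zeta$ to the 1-Lipschitz function $\bar\zeta(u)=\max_{j\in M}(\zeta(j)-d^k(u,j))_+$.

For each safe pair, offer bidder $i$ the row $\frac12(\bar\zeta+\mathbf 1)$ at the price $p/4+T_i$. A best offer exists, because the safe set is closed and utility is continuous and tends to $-\infty$ with $p$. She receives a best offer if its utility is strictly positive, and nothing otherwise.

Her menu does not depend on her bid, so the rule is strategyproof and individually rational. Positive utility requires $B_i>T_i$. Thus at most one bidder is served, and the allocation is fair.

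Let $(\zeta,p)$ be her truthful outcome in the old auction. If $B_i\le2T_i$, then $p\le B_i\le2R_2$. Otherwise the offer built from $(\zeta,p)$ has utility at least $B_i/2-T_i>0$, so she takes an offer built from some safe pair $(\zeta',p')$. Her choice and the safety of $(\zeta',p')$ give, respectively,

$$x_i\cdot\zeta'+Y-p'/2\ge x_i\cdot\zeta-p/2,\qquad x_i\cdot\zeta-p\ge x_i\cdot\zeta'-p' .$$

Adding these shows that $p\le p'+2Y$. Since $R_3\ge p'/4$, we get $p\le4R_3+2Y$. ∎

#### Combining the bounds

Fix a profile, and sort the payments of $\mathcal A$ as $p_{(1)}\ge\dots\ge p_{(n)}$. By individual rationality, each of the top $s$ payers has value at least $p_{(s)}$ for her row. Delete the other rows and apply Lemma 2. Values for newcomers are nonnegative, so

$$p_{(s)}\le(c+12s^{1/3})\,w_s .$$

For $s\ge64$ we have $w_s\le F/s$. Hence

$$\sum_{s=64}^np_{(s)}\le F\sum_{s=64}^n\Big(\frac cs+\frac{12}{s^{2/3}}\Big)\le(c\ln n+36n^{1/3})\,F .$$

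Bound $F$ by Lemma 4 and each of the remaining payments, at most 63, by Lemma 5:

$$R_{\mathcal A}(x)\le87(c\ln n+36n^{1/3})R_1+126R_2+252R_3+126Y .$$

The first three coefficients sum to $\Gamma$. Let $\mathcal A'$ run the three auctions with probabilities proportional to these coefficients. This proves the first claim.

For the second claim, let $\mu$ be a median of $Y$. Offering all of $U$ at price $\mu$ to the bidders in a fixed order is a fair auction and earns at least $\mu/2$. So $\mu\le2\,\mathrm{Rev}(U)$. By independence,

$$\tfrac12\,\mathbb E R_{\mathcal A}\le\mathbb E\big[R_{\mathcal A}\mathbf 1_{Y\le\mu}\big]\le\Gamma\,\mathbb E R_{\mathcal A'}+126\mu\le(\Gamma+252)\,\mathrm{Rev}(U).$$

Taking the supremum over $\mathcal A$ completes the proof. ∎

### 7.2 Lower Bound (Theorem 2)

Let $X$ be a uniformly random coordinate of $H\xi$. Four-wise independence gives $\mathbb EX^2=\|\xi\|_2^2$ and $\mathbb EX^4\le3\|\xi\|_2^4$. Hölder's inequality gives $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. Together with $|X|\le\|\xi\|_1$, these imply

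$$\frac{\|\xi\|_2}{\sqrt3}\le\frac{\|H\xi\|_1}D\le\|\xi\|_1. \tag{1}$$

In particular, $H$ is injective, so each old user determines $(\alpha,t)$. Also $\|\xi(\alpha,t)\|_1\le q^4$, so $M\subseteq U$.

#### Step 1. Without bystanders

Allocate $z(H\xi)=\xi/(\sqrt6\,q^4)$. Each user's mass is at most $1/\sqrt6$, so any two users' allocations differ by less than $1$. For two old users, $\xi-\xi'$ has at most $2q^2$ nonzero coordinates. By (1),

$$\|z(H\xi)-z(H\xi')\|_1\le\frac{\sqrt2\,q\,\|\xi-\xi'\|_2}{\sqrt6\,q^4}\le\frac{\|H\xi-H\xi'\|_1}{nD}.$$

So $z$ is fair. All its mass goes to interested bidders. The average of each $t_h$ exceeds $q^2/2$, so the welfare is at least $m/(2\sqrt6)\ge m/5$.

#### Step 2. Passing to the continuum

Take any $z\in K(U)$. Interpolate it multilinearly on each cell of the grid, and extend it to $\mathbb R^D$ by clipping coordinates to $[-q^4,q^4]$. Within a cell, each partial derivative is a convex combination of differences between adjacent grid points. We therefore obtain $Z:\mathbb R^D\to\Delta$ with

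$$\|Z(u)-Z(u')\|_1\le\frac{\|u-u'\|_1}{nD}. \tag{2}$$

Draw $\alpha$ and $t$ independently and uniformly from $[q]^{q^2}$ and $[0,q^2]^{q^2}$. Rounding $t$ up gives a uniformly random old user. The rounding moves $\xi$ by at most $q^2$ in $\ell_1$. By (1) and (2), it moves $Z(H\xi)$ by at most $q^2/n=1/q$. Hence the welfare $W$ of $z$ satisfies

$$\frac Wm\le\frac1q+\mathbb E\sum_hZ_{h,\alpha_h}\big(H\xi(\alpha,t)\big). \tag{3}$$

We bound the expectation by $2/q$ for every $Z:\mathbb R^D\to\Delta$ satisfying (2). We may assume that $Z$ is smooth, because mollification preserves both conditions and converges uniformly.

#### Step 3. The teams share one budget

Measure the sensitivity of team $h$ by

$$\beta_h(u)=\sum_{\ell=1}^D\sum_{a=1}^q|\partial_\ell Z_{h,a}(u)| .$$

By (2), $\|\partial_\ell Z(u)\|_1\le1/(nD)$ for each $\ell$. Therefore

$$\sum_h\beta_h(u)\le\frac1n\qquad\text{for every }u. \tag{4}$$

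Write $u=H\xi(\alpha,t)$, and define the advantage of the interested member of team $h$ as

$$\phi_h(\alpha,t)=Z_{h,\alpha_h}(u)-\frac1q\sum_{a=1}^qZ_{h,a}(u).$$

This is a combination of the $Z_{h,a}(u)$ with coefficients in $[-1,1]$. Moreover, $\partial u/\partial t_h$ is a column of $H$, so its entries are $\pm1$. The chain rule gives $|\partial\phi_h/\partial t_h|\le\beta_h(u)$, and thus

$$\phi_h(\alpha,t)\le\phi_h(\alpha,t)\big|_{t_h=0}+\int_0^{q^2}\beta_h(u)\,dt_h .$$

When $t_h=0$, the point $u$ does not depend on $\alpha_h$. The first term on the right therefore averages to zero over $\alpha_h$, and $\mathbb E\phi_h\le q^2\,\mathbb E\beta_h(u)$. Summing over teams and using (4),

$$\mathbb E\sum_hZ_{h,\alpha_h}(u)=\sum_h\mathbb E\phi_h+\frac1q\,\mathbb E\|Z(u)\|_1\le\frac{q^2}n+\frac1q=\frac2q .$$

With (3), this gives $W\le3m/q$. ∎

### 7.3 Several Categories (Theorem 3)

Adding bidders whose values are all zero does not change the optimal welfare. Setting B, and Setting C with $q=\lfloor n^{1/3}\rfloor$ when $n\ge8$, therefore give $\rho(n,c)=\Omega(c+n^{1/3})$. Theorem 1 with $y=0$ gives $\rho(n,c)=O(c\log n+n^{1/3})$. These bounds settle $c=1$.

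For the remaining bound, put $\gamma=(n\ln n)^{1/3}$, and call a category *small* if it has at most $\gamma^2$ bidders. Given a fair auction $\mathcal A$ on $M$, we build two fair auctions on $U$.

The first serves only the small categories. It extends each of their allocations by Lemma 1 with $\kappa=|C_k|$, and then divides their allocations and payments by $c+12\gamma$. The result is fair. Bystanders contribute no value, so utilities are only rescaled and incentives are preserved.

The second serves only the other categories, of which there are at most $n/\gamma^2$. For each fixed choice of bids in the small categories, $\mathcal A$ induces a fair auction among the remaining bidders. Apply Theorem 1 to that auction. The loss is $O\big((n/\gamma^2)\ln n+n^{1/3}\big)=O(\gamma)$.

Running each of the two auctions with probability $1/2$ earns $R_{\mathcal A}/O(c+\gamma)$ at every profile. ∎
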